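# Optimal Error for Differentially Private Aggregation over Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Shi and Song (ESA 2012) proved that $n$ parties who talk only to an untrusted server, or over a sparse graph, cannot privately sum their bits with error $o(\sqrt n)$. Their theorem assumes $\delta\le\frac1{4n}$, and its proof conditions on a transcript. We ask what happens when the messages are quantum, so that no transcript exists. For $\epsilon\le1$ and $\delta\le\epsilon/10$, we show that the optimal error against a malicious server is
$$\Theta\big(\min\{n,\ \sqrt n/\epsilon,\ 1/\sqrt{\epsilon\delta}\}\big),$$
with any number of rounds. Thus the restriction $\delta=O(1/n)$, which is unnecessary classically, marks exactly where the $\sqrt n$ barrier ends for quantum protocols. We extend this formula to every level of misbehavior between semi-honest and malicious. We also obtain histograms whose error does not depend on the number of bins, even for $\delta$ close to $1/n^2$. No classical client-server protocol can do this.

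## 1 Introduction

Differential privacy [DMNS06] lets a trusted curator release the sum of $n$ bits with error $O(1/\epsilon)$. Beimel, Nissim and Omri [BNO08] showed that removing the curator is costly for protocols with few rounds and few messages. Chan, Shi and Song [CSS12] then proved that interaction does not help. For constant $\epsilon$ and $\delta\le\frac1{4n}$, every $(\epsilon,\delta)$-private protocol on a star, or on any sufficiently sparse graph, has error $\Omega(\sqrt n)$.

Their proof uses the fact that independent inputs stay independent given the transcript. This paper asks whether the theorem survives when the edges of the graph are quantum channels. A server can then send entangled registers to its clients, or pass a single register through all of them.

One would expect entanglement to help only if the server is trusted to prepare it correctly. We show that it also helps against a server that behaves arbitrarily, and we determine by how much. The answer depends on $\delta$ in a way that has no classical counterpart.

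### 1.1 Informal Summary of Main Results

A parameter $\eta\in[0,1]$ bounds how noticeably a coalition may deviate. The value $\eta=0$ is the quantum version of semi-honest behavior, and $\eta=1$ allows any behavior. Put
$$\Lambda:=\frac1\epsilon+\sqrt{\frac{\eta}{\epsilon\delta}},$$
where the square root is $0$ if $\eta=0$, and is $\infty$ if $\delta=0<\eta$.

**Lower Bound for Stars and Sparse Graphs (Corollaries 1 and 2).** In both settings of [CSS12], every quantum protocol for the sum has error $\Omega(\min\{n,\sqrt n/\epsilon,\Lambda\})$. Neither the rounds nor the message lengths are restricted.

**Tightness (Theorem 2).** One round trip of $O(\log n)$ qubits per client achieves error $O(\Lambda)$. For constant $\epsilon$ and $\eta>0$, the client-server bound $\Omega(\sqrt n)$ therefore holds if and only if $\delta=O(\eta/n)$.

**Histograms (Theorem 3).** For $d$ bins and a malicious server, the optimal error is
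$$\Theta\big(\min\{n,\ \sqrt{n\ln(2d)}/\epsilon,\ 1/\sqrt{\epsilon\delta}\}\big)$$
whenever $\delta\le\epsilon n^{-1-\gamma}$ for a constant $\gamma>0$. For larger $\delta$, our bounds differ by a factor $O(\log n)$.

The following examples show optimal errors against a malicious server. The last two have $\delta\le\frac1{4n}$.

| Task | $\epsilon$ | $\delta$ | Classical | Quantum |
|---|---|---|---|---|
| Sum | $1$ | $n^{-1/2}$ | $\Theta(n^{1/2})$ | $\Theta(n^{1/4})$ |
| Sum | $n^{-1/2}$ | $1/(4n)$ | $\Theta(n)$ | $\Theta(n^{3/4})$ |
| Histogram, $d\ge2^n$ | $1$ | $n^{-3/2}$ | $\Theta(n)$ | $\Theta(n^{3/4})$ |

**Techniques.** A client who rotates an incoming register by an angle $\varphi$ is $(\epsilon,O(\varphi^2/\epsilon))$-private, whatever the register contains. The cost in $\delta$ is quadratic in the angle, while the angles of different clients add.

The lower bound shows that nothing stronger is available. We represent a client's whole interactive behavior by one positive operator, and split its dependence on the input into two parts. The first is bounded multiplicatively, as in pure differential privacy. The second has size $O(\sqrt{\epsilon\delta})$. The first part need not describe any physical strategy, so it cannot be simulated by randomized response. We instead use it to attach a hidden sign to each client. The server can correlate these signs, but we can still bound their exponential moments. This bound replaces conditional independence.

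## 2 Related Work

The closest classical results are [BNO08, CSS12] and the bounds of Joseph et al. [JMNR19] for fully interactive local protocols. Bassily and Smith [BS15] proved the $\sqrt{n\log d}/\epsilon$ bound for non-interactive histograms. Bun, Nelson and Stemmer [BNS18] showed that a sufficiently small $\delta$ adds no power to classical non-interactive local protocols.

Quantum differential privacy for states and channels is studied in [HRF23], and adversaries holding entanglement are studied in [LGY26]. Yoshida and Hayashi [YH20] showed that classical mechanisms are optimal for encoding a bit under pure privacy. Asghar et al. [AMB24] use entanglement to implement private aggregation with honest-but-curious parties, and Spencer et al. [SSK+26] study differential privacy in quantum sensor networks. Alabi and Khabiboulline [AK26] obtain a two-party quantum advantage in an honest model, and ask whether an advantage survives adversaries who retain messages. We answer the corresponding question for the client-server model, though not their two-party question. To our knowledge, tight bounds for interactive quantum $(\epsilon,\delta)$-private aggregation were not known.

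Several ingredients are borrowed. Accumulating a sum in a phase comes from quantum voting [HZBB06, VSC07] and metrology [GLM06], and we claim no novelty for Theorem 2 at $\eta=0$. Splitting geometric noise into negative binomial shares is standard [BBGN20]. At $\delta=0$, our lower bound is a version of the reduction to randomized response [KOV15] and of the classical simulation method in metrology [DKG12]. The square root in Lemma 2 is related to the one in the smoothing lemma of Datta and Renner [DR09].

## 3 Problem Definition and Assumptions

There are $n$ clients and an aggregator without input. Client $i$ holds $x_i\in\{0,1,\dots,d\}$. The aggregator estimates the counts $|\{i:x_i=j\}|$ for $j\in[d]$. The case $d=1$ is summation of bits.

A protocol has *error* $E$ if, on every input, an honest execution estimates all counts within $E$ with probability at least $9/10$. Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/10$.

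**Communication Model.** The $n+1$ parties are the vertices of a fixed graph, whose edges are private, noiseless quantum channels. They start in a product state and follow a fixed finite schedule. In each step, one party applies a channel to its registers and sends a register to a neighbor. All registers have finite dimension. In the *client-server model*, the graph is a star centered at the aggregator.

**Trust and Attack Model.** A coalition acts as one party. We use the specious adversaries of Dupuis, Nielsen and Salvail [DNS10], with classical inputs. A coalition's strategy is *$\eta$-specious* if, after each step, some channel on the coalition's registers brings the global state within trace distance $\eta$ of the honest global state. This channel must not depend on the inputs outside the coalition. Every strategy that respects the message format is $1$-specious.

### 3.1 Preliminaries

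**Definition 1 (Privacy Against Specious Coalitions).** *A protocol is $(\epsilon,\delta,\eta)$-private against a coalition $T$ if the following holds. For every $\eta$-specious strategy of $T$, every final accept/reject measurement by $T$, and all inputs $\mathbf x,\mathbf y$ differing at one client outside $T$,*
$$\Pr[\text{accept}\mid\mathbf x]\le e^\epsilon\Pr[\text{accept}\mid\mathbf y]+\delta.$$

Fix the sequence of registers that a party receives and sends. A *strategy* is any quantum process with memory that has this interface. A *test* is a process that plays the other side of the interface and then accepts or rejects. We use the following published facts.

**Proposition 1 (Strategies and Tests [GW07, CDP09]).** *Strategies and tests are represented by positive semidefinite operators, with these properties.*

*(a) The strategies form a compact convex set $\mathcal C$ containing a positive multiple of the identity. Choosing a strategy at random corresponds to taking a convex combination.*

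*(b) A test $X$ accepts a strategy $C$ with probability $\operatorname{tr}(XC)$. Conversely, every $X\succeq0$ with $\operatorname{tr}(XC)\le1$ for all $C\in\mathcal C$ represents a test.*

*(c) Independent strategies $C_1,\dots,C_m$, interleaved by a fixed schedule, form a strategy with operator $\bigotimes_iC_i$.*

We also use that $0\preceq P_i\preceq Q_i$ for all $i$ implies $\bigotimes_iP_i\preceq\bigotimes_iQ_i$.

**Naive Scheme.** Each client sends the $d$ indicator bits of its input, each through randomized response with parameter $\epsilon/2$. This is $(\epsilon,0,1)$-private against every coalition. By Hoeffding's inequality, all counts are estimated within $O(\sqrt{n\ln(2d)}/\epsilon)$ with probability $0.99$. Error $n$ is achieved by answering zero.

## 4 Lower Bound for Quantum Protocols

**Theorem 1 (Lower Bound for Size-$t$ Coalitions).** *Let $t\ge1$. Suppose a quantum protocol is $(\epsilon,\delta,\eta)$-private against all coalitions of at most $t$ parties, and $m$ clients have at most $t$ neighbors each. Then its error is*
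$$\Omega\big(\min\{m,\ \sqrt{m\ln(2d)}/\epsilon,\ \Lambda\}\big),$$
*with an absolute implied constant.*

The theorem of [CSS12] needs only semi-honest privacy, so Theorem 1 does not subsume it. Theorem 2 shows that the dependence on $\eta$ is unavoidable for quantum protocols.

**Corollary 1 (Client-Server Model).** *A client-server protocol that is $(\epsilon,\delta,\eta)$-private against each single party has error $\Omega(\min\{n,\sqrt{n\ln(2d)}/\epsilon,\Lambda\})$.*

*Proof.* Take $t=1$ and $m=n$. □

**Corollary 2 (Sparse Graphs).** *The same bound holds on any graph with at most $n(t+1)/4$ edges, if privacy holds against all coalitions of at most $t$ parties.*

*Proof.* The degrees sum to at most $n(t+1)/2$, so at least $n/2$ clients have degree at most $t$. □

**Proof Overview for Theorem 1.** The neighbors of a low-degree client can run any test on it. Lemma 1 turns privacy against these tests into an operator inequality. Lemma 2 uses that inequality to split the effect of changing the client's input. Lemma 3 then shows that changing a small random set of inputs cannot make an unlikely output likely.

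**Notation.** Let $M$ be the set of $m$ low-degree clients, and let $\mathcal C_i$ be the set of strategies with the interface of client $i$. For $\eta>0$, put
$$\kappa:=e^\epsilon-1\le2\epsilon,\qquad\delta':=\delta/\eta,\qquad b:=2\sqrt{2\kappa\delta'}+2\delta'.$$

**Lemma 1 (Privacy as an Operator Inequality).** *Let $\eta>0$ and $i\in M$. Let $C,C'$ be the strategies of client $i$ on two inputs, and put $D:=C'-C$. There is $R\in\mathcal C_i$ with*
$$\pm D\preceq\kappa C+2\delta'R.$$

*Proof.* Fix a test $X$. The coalition of the neighbors of $i$ tosses a coin that shows heads with probability $\eta$. On tails, it behaves honestly and rejects. On heads, it runs $X$ against $i$, sends fixed states to all other parties, and accepts if $X$ does. This strategy is $\eta$-specious, and it accepts a client strategy $C$ with probability $\eta\operatorname{tr}(XC)$. Privacy gives
$$\operatorname{tr}(XC')\le e^\epsilon\operatorname{tr}(XC)+\delta'.$$

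Now let $X\succeq0$ be any operator of trace one, and put $\mu:=\max_{R\in\mathcal C_i}\operatorname{tr}(XR)>0$. By Proposition 1(b), $X/\mu$ is a test. Hence
$$\max_X\ \min_{R\in\mathcal C_i}\ \operatorname{tr}\big(X(C'-e^\epsilon C-\delta'R)\big)\le0.$$
Both sets are compact and convex. The minimax theorem yields $R_1\in\mathcal C_i$ with $C'\preceq e^\epsilon C+\delta'R_1$. By symmetry, $C\preceq e^\epsilon C'+\delta'R_2$ for some $R_2\in\mathcal C_i$. Thus
$$D\preceq\kappa C+\delta'R_1,\qquad-D\preceq(1-e^{-\epsilon})C+\delta'R_2.$$
Take $R:=(R_1+R_2)/2$. □

**Lemma 2 (Splitting).** *In the setting of Lemma 1, there are Hermitian operators $A,B$ and a strategy $K\in\mathcal C_i$ such that*
$$D=A+B,\qquad\pm A\preceq\kappa C,\qquad\pm B\preceq bK.$$

*Proof.* If $\delta'=0$, take $A=D$ and $B=0$. Otherwise put $V_1:=\sqrt{\kappa C}$ and $V_2:=\sqrt{2\delta'R}$, and form the block row $V:=[V_1\ V_2]$.

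Lemma 1 says that $\pm D\preceq VV^\dagger$. In particular, $D$ is supported on the range of $V$. Let $V^+$ be the pseudoinverse, and put $Y:=V^+D(V^+)^\dagger$. Then $Y$ is Hermitian, $\|Y\|\le1$, and $D=VYV^\dagger$. In terms of the blocks of $Y$, define
$$A:=V_1Y_{11}V_1,\qquad B:=V_1Y_{12}V_2+V_2Y_{12}^\dagger V_1+V_2Y_{22}V_2.$$
Each block has norm at most one, so $\pm A\preceq V_1^2=\kappa C$.

For any $P,Q$ and $u>0$, we have $\pm(PQ^\dagger+QP^\dagger)\preceq uPP^\dagger+u^{-1}QQ^\dagger$. Taking $P=V_1$ and $Q=V_2Y_{12}^\dagger$ gives
$$\pm B\preceq u\kappa C+(u^{-1}+1)\,2\delta'R.$$
For $u=\sqrt{2\delta'/\kappa}$, the coefficients of $C$ and $R$ sum to $b$. By convexity, the right side is $bK$ for some $K\in\mathcal C_i$. □

The next lemma is proved in Section 4.1.

**Lemma 3 (Rare Outputs Stay Rare).** *Let $\eta>0$, $j\in[d]$ and $0\le\alpha\le1/2$. Give each client in $M$ the input $j$ independently with probability $\alpha$, and set all other inputs to $0$. Let $P_\alpha$ be the resulting distribution of the output. For every set $S$ of outputs,*
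$$P_\alpha(S)\le\sqrt{P_0(S)}\,\exp\!\big(\tfrac12m\alpha^2\kappa^2+m\alpha b\big)+e^{2m\alpha b}-1.$$

**Proof of Theorem 1.** Let $E$ be the error. We first prove the bound that holds even for a trusted curator. Put $k_0:=\min\{n,\lfloor1/\epsilon\rfloor\}$, and compare the zero input with an input containing $k_0$ ones. The output is $(\epsilon,\delta)$-private, because the aggregator is an allowed coalition. If $E<k_0/2$, applying privacy $k_0$ times gives
$$0.9\le e^{k_0\epsilon}(0.1+k_0\delta)\le0.2e,$$
which is false. Therefore
$$E\ge k_0/2\ge1/2.\tag{1}$$
This proves the theorem if $\eta=0$ or $\delta'>\epsilon$, since then $\Lambda\le2/\epsilon$.

For $\eta>0$, we claim that $E=\Omega(k)$, where
$$k:=\tfrac1{10}\min\{m,\ \sqrt{m\ln(2d)}/\epsilon,\ 1/b\}.\tag{2}$$
By (1), we may assume $k\ge40$. Suppose $E\le k/8$. Let $S_j$ be the event that $j$ is the only bin whose estimate exceeds $k/4$. These events are disjoint, and each is a failure on the zero input. Hence $P_0(S_j)\le1/(10d)$ for some $j$.

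Fix this $j$ and put $\alpha:=k/m$. By Chebyshev's inequality, at least $k/2$ clients receive $j$ with probability at least $1-4/k\ge0.9$. Accuracy then gives $P_\alpha(S_j)\ge0.8$. However, Lemma 3 gives
$$P_\alpha(S_j)\le(10d)^{-1/2}(2d)^{0.02}e^{0.1}+e^{0.2}-1<0.6.$$
This proves the claim. When $\delta'\le\epsilon$ we have $b\le6\sqrt{\epsilon\delta/\eta}$, so the claim and (1) together give the theorem. □

### 4.1 Hidden Signs

**Proof of Lemma 3.** For $i\in M$, let $C_i$ and $C_i+D_i$ be the strategies on inputs $0$ and $j$. Take $A_i,B_i,K_i$ from Lemma 2.

Regard everything outside $M$, together with the wires between members of $M$, as one test. By Proposition 1, there are $W_S,W_{S^c}\succeq0$ such that
$$P_\alpha(S)=\operatorname{tr}\Big(W_S\bigotimes_i(C_i+\alpha D_i)\Big).$$
Moreover, $W:=W_S+W_{S^c}$ satisfies $\operatorname{tr}(W\bigotimes_iQ_i)=1$ for all strategies $Q_i\in\mathcal C_i$.

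For $0\le a\le1$, the operator $C_i+aD_i$ is a strategy. If also $a\kappa\le1$, then
$$0\preceq C_i+aA_i\preceq(C_i+aD_i)+abK_i\in(1+ab)\,\mathcal C_i.\tag{3}$$

*Removing the remainders.* We have $C_i+\alpha D_i\preceq(C_i+\alpha A_i)+\alpha bK_i$. Expand the tensor product of the right sides. By (3), a term containing $\ell$ of the factors $\alpha bK_i$ contributes at most $(\alpha b)^\ell(1+\alpha b)^{m-\ell}$. The terms with $\ell\ge1$ therefore contribute at most $(1+2\alpha b)^m-(1+\alpha b)^m$ in total. Hence
$$P_\alpha(S)\le\operatorname{tr}\Big(W_S\bigotimes_i(C_i+\alpha A_i)\Big)+e^{2m\alpha b}-1.\tag{4}$$

*Introducing the signs.* For $s\in\{\pm1\}$, put $C_i^s:=\frac12(C_i+sA_i/\kappa)\succeq0$. For every real $a$,
$$\sum_{s=\pm1}(1+a\kappa s)\,C_i^s=C_i+aA_i.\tag{5}$$
For $\mathbf s\in\{\pm1\}^M$ and $O\in\{S,S^c\}$, define
$$\nu(\mathbf s,O):=\operatorname{tr}\Big(W_O\bigotimes_iC_i^{s_i}\Big).$$
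These numbers are nonnegative. By (5) with $a=0$, they form a probability distribution in which $O=S$ has probability $P_0(S)$. By (5) and the Cauchy–Schwarz inequality, the trace in (4) equals
$$\mathbb E_\nu\Big[\mathbf 1_{O=S}\prod_i(1+\alpha\kappa s_i)\Big]\le\sqrt{P_0(S)}\ \Big(\mathbb E_\nu\prod_i(1+\alpha\kappa s_i)^2\Big)^{1/2}.\tag{6}$$

*Bounding the second moment.* The signs need not be independent under $\nu$. However, $s_i^2=1$ implies
$$(1+\alpha\kappa s_i)^2=(1+\alpha^2\kappa^2)(1+a\kappa s_i),\qquad a:=\frac{2\alpha}{1+\alpha^2\kappa^2}.$$
Here $a\le2\alpha\le1$ and $a\kappa\le1$. So (5) and (3) give
$$\mathbb E_\nu\prod_i(1+a\kappa s_i)=\operatorname{tr}\Big(W\bigotimes_i(C_i+aA_i)\Big)\le(1+ab)^m.$$
The second moment in (6) is thus at most $\exp(m\alpha^2\kappa^2+2m\alpha b)$. Substituting into (4) proves the lemma. □

### 4.2 Classical and One-Way Protocols

The following client-server bounds justify the comparisons in the introduction.

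*Classical messages, malicious server.* Here $C$ and $C'$ are diagonal. We may take $R$ diagonal too, since measuring all messages of a strategy gives another strategy. Let $A$ be $D$ clipped entrywise to $[-\kappa C,\kappa C]$. Then Lemma 2 holds with $b=2\delta$. For $\delta\le1/n$, bound (2) becomes $\Omega(\min\{n,\sqrt{n\ln(2d)}/\epsilon\})$.

*Classical messages, large $\delta$.* The method of [CSS12] gives $\Omega(\sqrt n)$ throughout our range of $\delta$, even for a semi-honest server. For uniform input bits, every guess of a bit from the transcript fails with probability at least $(1-\delta)/(1+e^\epsilon)>0.24$. The conditional failure probabilities of the best guesses sum to at most $n/2$, so they sum to at least $n/10$ with probability at least $0.35$. For such a transcript, the bits are conditionally independent with total variance at least $n/20$. The Berry–Esseen theorem now gives the bound.

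*One-way quantum messages.* Suppose $d=1$ and the clients receive nothing. Compare a client's message on input $0$ with its average message on a Bernoulli$(\alpha)$ input. Their root fidelity is attained by a measurement. Applying the classical splitting to its outcomes shows that this fidelity is at least $1-\alpha^2\kappa^2-2\alpha\delta$. Fidelity is multiplicative, so the error is again $\Omega(\min\{n,\sqrt n/\epsilon\})$ for $\delta\le1/n$. In this range, the quantum advantage for sums requires interaction.

## 5 Quantum Protocols against Coalitions

**Theorem 2 (Summation).** *There is a client-server protocol for the sum with error $O(\Lambda)$ that is $(\epsilon,\delta,\eta)$-private against every coalition containing at most $n/2$ clients. For $\eta=1$, it is private against every coalition. Each client receives and returns one register of $O(\log n)$ qubits.*

**Theorem 3 (Histograms).** *For $\delta>0$ and every $d$, there are client-server protocols, $(\epsilon,\delta,1)$-private against every coalition, with the following errors.*

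*(a) $O(\log(2n)/\sqrt{\epsilon\delta})$.*

*(b) $O_\gamma(1/\sqrt{\epsilon\delta})$, if $\delta\le\epsilon n^{-1-\gamma}$ for a constant $\gamma>0$.*

*Their communication is polynomial in $n$ and $\log d$.*

Together with the Naive Scheme and Corollary 1, these theorems give the optimal errors stated in Section 1.1.

Both proofs use the following consequence of $(v+w)^2\le(1+\epsilon/2)v^2+(1+2/\epsilon)w^2$:
$$\sqrt p\le\sqrt{p'}+w\quad\Longrightarrow\quad p\le e^{\epsilon/2}p'+3w^2/\epsilon.\tag{7}$$

**Lemma 4 (Small Rotations Are Private).** *Suppose a client receives a register, applies a unitary $U_x$, and returns it. If $\|U_x-U_y\|\le w$ for all inputs $x,y$, then the client is $(\epsilon/2,\,3w^2/\epsilon)$-private against every test.*

*Proof.* After purification, a test accepts with probability $p_x=\|FU_x\psi\|^2$, for some unit vector $\psi$ and contraction $F$. Then $\sqrt{p_x}\le\sqrt{p_y}+w$, and (7) applies. □

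**Proof of Theorem 2.** We may assume $\Lambda<\infty$. Put $\varphi:=\min\{1,\sqrt{\epsilon\delta/(3\eta)}\}$, with $\varphi:=1$ if $\eta=0$. Define
$$L:=\lfloor\varphi n/\pi\rfloor+1,\qquad Z:=\sum_{k=0}^{L-1}e^{\mathrm i\pi k/n}|k\rangle\langle k|,\qquad h:=\lceil n/2\rceil,\qquad q:=e^{-\epsilon/2}.$$

1. The aggregator prepares $L^{-1/2}\sum_k|k\rangle^{\otimes n}$ and sends one register to each client.
2. After all registers are sent, client $i$ draws independent negative binomial variables $a_i,a_i'$ with generating function $((1-q)/(1-qz))^{1/h}$. It applies $Z^{x_i+a_i-a_i'}$ and returns its register.
3. The aggregator measures in the Fourier basis of the span of the vectors $|k\rangle^{\otimes n}$.

*Accuracy.* The returned state has phases $e^{\mathrm i\pi ky/n}$, where $y=\sum_i(x_i+a_i-a_i')$. Fourier measurement determines such a phase within $O(1/L)$ with probability $0.99$ [CEMM98]. It therefore gives $y$ modulo $2n$ within $O(n/L)=O(1/\varphi)$.

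The aggregator outputs the distance from this estimate to $2n\mathbb Z$. This map is $1$-Lipschitz and fixes $[0,n]$. The total noise has mean zero and variance $2(n/h)q/(1-q)^2\le16/\epsilon^2$. The error is thus $O(1/\epsilon+1/\varphi)=O(\Lambda)$.

*Privacy.* For $\eta=1$, condition on the noise and apply Lemma 4, using $\|Z-I\|\le\varphi$.

For general $\eta$, we may assume the coalition contains the aggregator, since otherwise it receives nothing that depends on an honest input. Let $H$ be the set of honest clients, so $|H|\ge h$. Let $\psi$ purify the global state after Step 1. It does not depend on the honest inputs.

Let $\Pi$ project onto the span of basis states in which all registers of $H$ agree. In an honest execution, this subspace has probability one. A channel on the coalition's registers cannot change that probability. Speciousness therefore gives $\|(I-\Pi)\psi\|^2\le\eta$.

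Write $Z_i$ for $Z$ acting on register $i$. For $i,j\in H$, the operator $Z_i-Z_j$ vanishes on the range of $\Pi$ and has norm at most $\varphi$. Hence
$$\|(Z_i-Z_j)\psi\|\le\varphi\sqrt\eta.\tag{8}$$

Put $U(\mathbf v):=\bigotimes_{j\in H}Z_j^{v_j}$. For some contraction $F$, the coalition accepts with probability
$$p(\mathbf x)=\mathbb E\,\|F\,U(\mathbf x+\mathbf a-\mathbf a')\psi\|^2.$$
Fix $H_0\subseteq H$ of size $h$. The total $\tau:=\sum_{j\in H_0}a_j$ is geometric, with $\Pr[\tau=k]=(1-q)q^k$. Given $\tau$, the vector $(a_j)_{j\in H_0}$ has the law of $\tau$ draws from a Pólya urn with initial weights $1/h$.

Make one more draw $J$ from this urn. Then $\mathbf a+\mathbf e_J$ has the law of $\mathbf a$ conditioned on $\tau\ge1$. Its density with respect to the law of $\mathbf a$ is at most $1/q=e^{\epsilon/2}$. By (8) and Minkowski's inequality, for $i\in H$,
$$\begin{aligned}\sqrt{p(\mathbf x+\mathbf e_i)}&\le\big(\mathbb E\,\|F\,U(\mathbf x+\mathbf a+\mathbf e_J-\mathbf a')\psi\|^2\big)^{1/2}+\varphi\sqrt\eta\\&\le\sqrt{e^{\epsilon/2}p(\mathbf x)}+\varphi\sqrt\eta.\end{aligned}$$
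Now (7) gives $p(\mathbf x+\mathbf e_i)\le e^\epsilon p(\mathbf x)+\delta$. For $\mathbf x-\mathbf e_i$, repeat the argument with $Z^{-1}$ and $\mathbf a'$. □

**Proof of Theorem 3.** Both protocols use the following stage, with an integer parameter $N$ and $\varphi:=\sqrt{\epsilon\delta/12}/N$.

The aggregator picks a pairwise independent hash $g:[d]\to[100n^2]$. For each bucket $u$ and each $\ell\in[N]$, it chooses an angle $\theta_{u,\ell}\in[0,\varphi]$ and prepares a register $\mathbb C^{d+1}$ in state $|0\rangle$. It passes the hash, the angles and all registers to each client in turn.

A client holding $x\ne0$ rotates each register $(g(x),\ell)$ by $\theta_{g(x),\ell}$ in the plane spanned by $|0\rangle$ and $|x\rangle$. A client holding $0$ returns the registers unchanged. Finally, the aggregator measures every register in the standard basis.

The angles are encoded as fractions of $\varphi$, so a malicious server cannot request a larger one. Rounding them to $O(\log(2nN))$ bits changes the final state by at most $0.01$ in trace distance.

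*Privacy.* Whatever hash and angles it receives, a client applies a unitary within $N\varphi$ of the identity. By Lemma 4 with $w=2N\varphi$, the stage is $(\epsilon/2,\delta)$-private.

*What the aggregator sees.* With probability at least $0.99$, no two distinct items held by clients collide under $g$. Assume this. An empty bucket always yields $0$. If the bucket $u$ contains an item of count $c$, then register $(u,\ell)$ yields that item's name with probability $\sin^2(c\theta_{u,\ell})$, and yields $0$ otherwise.

*(a)* Choose the angles independently and uniformly from $[0,\varphi]$. Fix an occupied bucket, and let $Y_\ell$ indicate that its register $\ell$ yields a name. Estimate the count by the smallest $c'\in\{0,\dots,n\}$ minimizing
$$\sum_\ell\big(Y_\ell-\sin^2(c'\theta_{u,\ell})\big)^2.$$
If no name appears, this estimate is $0$, as it is for all absent items.

Write $\sigma(z):=\sin(z)/z$, with $\sigma(0)=1$. The expected excess of one summand at $c'$ over its value at $c$ is
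$$\mathbb E(\sin^2c\theta-\sin^2c'\theta)^2=\frac14\Big(1+\frac{\sigma(4c\varphi)+\sigma(4c'\varphi)}2-\sigma(2(c-c')\varphi)-\sigma(2(c+c')\varphi)\Big).$$
Since $\sigma\ge-1/4$ and $|\sigma(z)|\le1/|z|$, this is at least $1/8$ whenever $|c-c'|\ge4/\varphi$. By Hoeffding's inequality, such a $c'$ is selected with probability at most $e^{-N/128}$.

Take $N:=\lceil128\ln(100n(n+1))\rceil$. A union bound over occupied buckets and candidates gives error $4/\varphi=O(\log(2n)/\sqrt{\epsilon\delta})$.

*(b)* We may assume $n$ is large in terms of $\gamma$. First run the Naive Scheme on the hashed items, with parameter $\epsilon/2$. Conditioning on a client's classical report shows that the two stages together are $(\epsilon,\delta)$-private. With probability $0.99$, this first stage estimates every bucket count by some $\hat c_u$ within $E_0=O(\sqrt{n\log n}/\epsilon)$.

Put $N:=\lceil4/\gamma\rceil$ and $E_1:=\pi/(2\varphi)$. The assumption on $\delta$ gives $E_0/E_1=O(n^{-\gamma/2}\sqrt{\log n})$. Use the angle $\pi/(2\hat c_u)$ if $\hat c_u\ge E_1$, and the angle $0$ otherwise.

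A bucket with $\hat c_u\ge E_1$ is occupied, and its accumulated angle is within $\pi E_0/(2E_1)$ of $\pi/2$. Each of its registers therefore fails to yield the name with probability at most $(\pi E_0/(2E_1))^2\le n^{-\gamma/2}$. All $N$ fail with probability at most $n^{-2}$. So all these names are recovered with probability at least $1-1/n$.

Report $\hat c_u$ for each recovered item and $0$ for every other item. The error is at most $E_0+E_1=O_\gamma(1/\sqrt{\epsilon\delta})$. □
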